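# The online budget needed to stabilize switched linear discrete-time systems: an equivalence with total search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic planning stabilizes switched discrete-time systems under stabilizability and detectability assumptions, but the known bound on its online budget is exponential in the constants of these assumptions. We ask whether some other controller can do with a polynomial budget when the modes are linear and known, the cost is quadratic, and offline computation is free. Controllers are Boolean circuits with memory that read the state to a relative precision of their choice and must tolerate any error within that precision. We prove that a budget polynomial in the size of the model and in the stabilizability constant always suffices if and only if all total search problems (non-uniform TFNP) have polynomial-size circuits. In particular, we construct stabilizable two-mode systems of growing dimension for which any controller that prevents divergence yields a circuit of polynomially related size for integer factoring. We then consider systems with $M$ modes that are stabilizable at rate $\rho$, and budgets polynomial in the model size and the logarithm of the overshoot. Such a budget always suffices when $\rho<1/M$. If keyless multi-collision-resistant hash functions exist, it fails to suffice in the worst case for every $\rho\in(1/M,1)$.

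## I. Introduction

Optimistic planning [1] controls a system with finitely many inputs by exploring the tree of its future states. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [2] adapted it to the control of switched systems. Their algorithm, OPmin, is stabilizing and near-optimal under stabilizability and detectability assumptions, provided that its budget at each time step is large enough. The approach has since been refined [3] and extended to switched LQR [4].

The difficulty lies in the size of this budget. Suppose that there are $M$ modes and that the optimal cost is at most $a$ times the current stage cost. Then the stability guarantee of [2] asks for $M^{O(a\log a)}$ leaf expansions per step, which is about $3^{73}/2$ in the example of that paper. One may hope that this is only the price of treating the system as a black box. For known linear modes, much of the work can be moved offline by matrix inequalities [5] or dynamic programming [6]. This raises a basic question: does a stabilizable switched linear system always have a stabilizing controller that is cheap to *run*, however expensive it is to *design*?

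We show that this question is equivalent to a central one in complexity theory. A search problem is *total* when every instance has an efficiently checkable solution [7]; factoring is an example. We model a controller as a Boolean circuit with memory and with finite-precision measurements, and its budget is its size. We prove that a budget polynomial in $a$ and in the model size always suffices if and only if all total search problems have polynomial-size circuits. The answer is thus negative if factoring is hard for circuits, or if one-way functions secure against circuits exist. The lower bound needs only two modes, with growing state dimension. It allows time-varying controllers and assumes no convergence rate or overshoot bound: a controller that is too small has a closed-loop solution that tends to infinity.

We then determine how strongly stabilizable a system must be for the obstruction to vanish. Suppose that every initial state can be driven to zero at rate $\rho$ with overshoot $C$. When $\rho<1/M$, a short periodic switching signal is stabilizing. For each $\rho\in(1/M,1)$, no budget polynomial in the model size and in $\log C$ suffices for all such systems, assuming keyless multi-collision-resistant hash functions [8]. For $\rho>M^{-1/2}$, we again obtain an equivalence with total search.

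Earlier negative results address different questions. Jungers and Mason [9] show that deciding stabilizability is undecidable, and NP-hard for nonnegative matrices. In their stabilizable instances a fixed word sends every state to zero, so the hardness proved is that of design. Lower bounds on Lyapunov functions from given families, under arbitrary switching, are in [10]. Static output feedback gains may need exponentially many bits [11], which is a statement about one controller structure. Closest in spirit is the result of Papadimitriou and Tsitsiklis [12] that optimal policies of partially observed Markov decision processes are unlikely to have efficient online implementations, even after arbitrary precomputation. Here the system is deterministic with linear modes, the whole state is measured, stabilizability is guaranteed, and no optimality is required. To our knowledge, no superpolynomial lower bound for general controllers was known in this setting, even conditionally.

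Section II states the problem. Section III constructs the systems, and Section IV gives the main results. Section V treats factoring as an example, and Section VI concludes. The longest proof is in the appendix.

**Notation.** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Floors of vectors are taken componentwise. For a word $w=w_0\dots w_{d-1}$, we set $A_w:=A_{w_{d-1}}\cdots A_{w_0}$. Circuits are Boolean with fan-in at most two, and their size is their number of gates, inputs and outputs included. We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a fixed polynomial of its arguments.

## II. Problem Statement

We study the system
$$x_{k+1}=A_{u_k}x_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathcal U:=\{0,\dots,M-1\}$ and $M\ge2$. The matrices are rational, and $L$ denotes the number of bits in the list of all their entries.

We use two quantitative forms of stabilizability. The first is
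$$\min_{u_0,u_1,\dots}\ \sum_{k=0}^\infty|x_k|^2\le a|x_0|^2\qquad\text{for all }x_0.\tag{2}$$
This is the condition of [2, Corollaries 1 and 2] for the undiscounted stage cost $|x|^2$, for which detectability is automatic. The second, with $C\ge2$ and $\rho\in(0,1)$, is that every $x_0$ admits inputs such that
$$|x_k|\le C\rho^k|x_0|\qquad\text{for all }k\ge0.\tag{3}$$

A digital controller sees the state in floating point. Given a precision $p\ge1$, a *reading* of $x\ne0$ is any pair $(e,\hat x)\in\mathbb Z\times\mathbb Z^n$ such that
$$|2^{-e}x-\hat x|_\infty\le1,\qquad 2^p\le|\hat x|_\infty\le2^{p+1}.$$

**Definition 1.** A *controller with budget $B$* consists of a precision $p\le B$, an initial memory word $\mu_0$ of at most $B$ bits, and circuits $\mathcal C_{k,e}$ of size at most $B$, for $k\ge0$ and $e\in\mathbb Z$. A *closed-loop solution* satisfies (1) with
$$(\mu_{k+1},u_k)=\mathcal C_{k,e_k}(\mu_k,\hat x_k),$$
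where $(e_k,\hat x_k)$ is any reading of $x_k$, as long as $x_k\neq0$. The controller is *stationary* if all its circuits coincide. It is *stabilizing* if every closed-loop solution tends to zero. A solution *diverges* if $|x_k|\to\infty$. □

The circuits may depend on the matrices in any way, so offline computation is free. They may also depend arbitrarily on time and on the magnitude of the state. Up to a polynomial, $B$ measures the time per step and the storage of a deterministic digital implementation, such as a tree search, a lookup table or a neural network.

Our goal is to decide whether (2) guarantees a stabilizing controller with budget $\mathrm{poly}(L,a)$, and whether (3) guarantees one with budget $\mathrm{poly}(L,\log C)$.

The answers involve the following notion. A *total problem* of size $s$ is a circuit $R(I,\omega)$ of size $s$ such that every instance $I$ has a *solution* $\omega$, meaning $R(I,\omega)=1$. We write $\mathrm{cc}(R)$ for the least size of a circuit that maps every instance to a solution.

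## III. Construction

### A. Main idea

A stabilizable system has no dead ends. Every state must be recoverable, including linear combinations of the intended states and states reached after a mistake. We therefore cannot punish a wrong input forever. Instead, we make mistakes cost time.

The core of the system is a pair $(y,z)$ on which the inputs act like the zooming quantizer of Brockett and Liberzon [13]. To shrink the state, the controller must announce the successive digits of $y/z$. Each digit is also an instance of a total problem, and announcing it without a solution amplifies the state. A controller can avoid a hard digit by zooming out and writing it as a sum of easier ones. We add a uniform expansion, strong enough that it cannot usually afford more than $h$ summands. For $h=1$, it must solve the instance itself.

### B. The matrices

Fix $M\ge2$, an integer $h\ge1$ and $\alpha\in(\frac1{h+1},1)$. Choose an integer $K\ge1$ and $\delta\in(0,\frac13)$, with $1/\delta$ an integer, such that
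$$\beta\tau>K,\qquad\text{where}\quad\beta:=(K+1)\alpha-1,\quad\tau:=(h+1)(1-3\delta).\tag{4}$$
This is possible because $\alpha(h+1)>1$. Set $\Delta:=h+2+2(h+1)/\delta$. Implicit constants and polynomials in this section and in the appendix may depend on these choices.

Let $F>2\Delta$ be a power of two and let $m\ge1$. Let $\Gamma(f,\omega)$ be a total problem of size $s$ with instance set $\mathcal F:=\{0,\dots,F-1\}^m$. We associate with it the following total problem.

> **Sum problem $\Gamma^\oplus$.** Given $E\in\mathcal F$, find a list of at most $h$ pairs $(f_i,\omega_i)$ accepted by $\Gamma$ such that $E-\sum_i f_i$ is within $\Delta$ of $F\mathbb Z^m$ in the maximum norm.

*Blocks.* Take integers $l\ge0$ and $r\ge1$, and set $Q:=FM^l$. Positions in a word that are divisible by $r+1$ are called *separators*. A *block* is a word $w_0\dots w_{N-1}$ that has the symbol $0$ at every separator. Fixed positions among the others encode:

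- a flag, "in" or "out", and a vector $b\in\{0,1\}^m$;
- one bit for each gate of $\Gamma$, including its inputs $f$ and $\omega$;
- a vector $f'\in\{0,\dots,M^l-1\}^m$, written in base $M$.

Where a bit is expected, every nonzero symbol is read as $1$. We take the least $N\equiv1\pmod{r+1}$ that provides enough positions, so that
$$\max\{ml,\,s,\,r+2\}\le N\le(1+1/r)(ml+2s+1)+r+2.\tag{5}$$

The *digit* of a block is $D:=M^lf+f'-Qb$. Let $v(w)$ count the gates whose declared bit is inconsistent with the declared bits of their predecessors, plus one if the declared output is $0$. The block is *valid* if $v(w)=0$, in which case $\Gamma(f,\omega)=1$. Since $\Gamma$ is total, there is a valid block for each flag and each $D\in\{-Q,\dots,Q-1\}^m$.

A block acts on $\xi=(y,z)\in\mathbb R^m\times\mathbb R$ by
$$G(w)\xi:=\big(1+Q^hv(w)\big)\cdot\begin{cases}(y-Dz/Q,\ z/Q)&\text{for the flag "in"},\\ (y/Q,\ Q^{K-1}z)&\text{for the flag "out".}\end{cases}\tag{6}$$

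*Realization with $M$ modes.* We check the gates in parallel registers, as clauses are checked in the reductions of [12], [14]. The function $v$ is a sum of $O(N)$ functions of at most three symbols, and $D$ is a sum of $O(N)$ functions of one symbol. Hence $G$ is a sum of $O(N^2)$ functions of at most five symbols. Expanding these in indicator functions gives
$$G(w)=\sum_{i=1}^{\nu}G_i\prod_{q=0}^{N-1}\chi_{i,q}(w_q),\qquad\nu=O(N^2),\tag{7}$$
with rational matrices $G_i$ and functions $\chi_{i,q}:\mathcal U\to\{0,1\}$ that equal $1$ when $q$ is a separator. Set $\chi_{0,q}\equiv1$.

Let $\theta>1$ be a rational number with $O(N)$ bits such that
$$Q^\alpha\le\theta^N<Q,\qquad\text{and set }\kappa:=\theta^N/Q.\tag{8}$$
The state $x$ consists of $N$ *slots* $x^0,\dots,x^{N-1}$. Slot $q$ consists of *registers* $\xi^{q,0},\dots,\xi^{q,\nu}\in\mathbb R^{m+1}$. The matrix $A_u$ multiplies the state by $\theta$ and moves the content of each slot $q$ as follows.

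1. *Abort.* If $q$ is a separator and $u\ne0$, it goes to slot $0$, with every register set to $\xi^{q,0}$.
2. *Commit.* If $q=N-1$ and $u=0$, it goes to slot $0$, with every register set to $\sum_{i\ge1}G_i\xi^{q,i}$.
3. *Advance.* Otherwise, it goes to slot $q+1$, with register $i$ multiplied by $\chi_{i,q}(u)$.

Contributions arriving in slot $0$ are added. These rules are linear, and the matrices can be written down in time $\mathrm{poly}(N)$.

Let $\iota(\xi)$ be the state that has $\xi$ in every register of slot $0$ and zero elsewhere. Along a solution from such a state, only one slot $q_k$ is occupied at time $k$. Its register $0$ holds a vector $\xi_k$, and each of its other registers holds $\xi_k$ or $0$. This pattern and $q_k$ depend only on the inputs. By (7),
$$\xi_{k+1}=\begin{cases}\theta G(w)\xi_k&\text{at a commit, where the block $w$ consists of the last $N$ inputs},\\ \theta\xi_k&\text{otherwise.}\end{cases}\tag{9}$$

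### C. Properties

We first check stabilizability from every state. Define the polyhedral norm $\|x\|:=\sum_q|x^q|_\infty$, which satisfies $n^{-1/2}|x|\le\|x\|\le n^{1/2}|x|$.

**Proposition 1.** Every $x_0\in\mathbb R^n$ admits inputs such that $\|x_k\|\le Q^{K+4}\kappa^{k/N}\|x_0\|$ for all $k\ge0$. □

*Proof.* Apply the input $1$ for $r+1$ steps. No commit occurs, so $\|x_k\|\le\theta^k\|x_0\|\le Q\|x_0\|$ during this time. The content of each slot reaches a separator within $r$ steps. It is then aborted, and aborted again at each remaining step. Hence $x_{r+1}=\iota(\xi)$ for some $\xi$ with $|\xi|_\infty\le Q\|x_0\|$.

From then on, apply valid blocks. Over its $N$ steps, an out-block maps $(y,z)$ to $\kappa(y,Q^Kz)$, and an in-block maps it to $\kappa(Qy-Dz,z)$. Use out-blocks as long as $|y|_\infty>|z|$. Each multiplies $y$ by $\kappa$ and leaves $|z|\le Q^K|y|_\infty$. Once $|y|_\infty\le|z|$, use in-blocks whose digit satisfies $|Qy-Dz|_\infty\le|z|$. Each preserves $|y|_\infty\le|z|$ and multiplies $z$ by $\kappa$.

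After $t$ blocks the norm is thus at most $Q^K\kappa^t|\xi|_\infty$, and within a block it grows by a factor of at most $Q$. At time $k$, at least $k/N-2$ blocks are complete. Since $\kappa^{-2}\le Q^2$, the bound follows. ∎

We now consider arbitrary inputs. Let $x_k(y)$ be the solution from $\iota(y,1)$. By (6) and (9),
$$\xi_k=g_k\,\big(y-c_k,\ Q^{-j_k}\big),$$
where $(g_k,c_k,j_k)$ starts at $(1,0,0)$ and depends only on the inputs:

- each step multiplies $g$ by $\theta$, and each commit also multiplies it by $1+Q^hv(w)$;
- committing an out-block further divides $g$ by $Q$, and lowers $j$ by $K$;
- committing an in-block raises $j$ by one and then adds $DQ^{-j}$ to $c$.

In the last case, the new value of $j$ is the *level* of the block. Define
$$\varepsilon_k(y):=\max\{|y-c_k|_\infty,\ Q^{-j_k}\},\qquad\Phi_k:=g_k^{K+1}Q^{-j_k}.$$
For $t\le k$, let $S(t,k)$ be $(k-t)/N$ plus $h$ times the number of invalid blocks committed between times $t$ and $k$.

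**Lemma 1.** For any inputs, the following hold.

(i) $|x_k(y)|_\infty=g_k\varepsilon_k(y)$ and $|x_k(y)-x_k(y')|_\infty=g_k|y-y'|_\infty$.

(ii) $|x_k(y)|_\infty^{K+1}\ge\Phi_k\,\varepsilon_k(y)^K$.

(iii) If $q_t=0$ and $k\ge t$, then $\Phi_k\ge Q^{\beta S(t,k)}\Phi_t$. □

*Proof.* Item (i) follows from the description of the registers, and (ii) from (i) and $\varepsilon_k(y)\ge Q^{-j_k}$. For (iii), each step multiplies $\Phi$ by $\theta^{K+1}\ge Q^{(\beta+1)/N}$. A commit with either flag further multiplies it by $(1+Q^hv(w))^{K+1}/Q$. There are at most $(k-t)/N$ commits, and $(1+Q^hv(w))^{K+1}\ge Q^{\beta h}$ for an invalid block. ∎

For $E\in\mathcal F$, set $\zeta(E):=M^lE/(Q-1)\in[0,1]^m$. All base-$Q$ digits of this vector equal $M^lE$. The next lemma says that inputs which cancel these digits quickly must reveal a solution for $E$.

**Lemma 2.** Let $J$, $P\ge0$ and $W\ge1$ be integers with $P\le\delta W$. Suppose that $t\le k$, $q_t=0$, and
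$$Q^{J+P}(y-c_t)\in\zeta(E)+\mathbb Z^m,\qquad\varepsilon_k(y)\le Q^{-J-W},\qquad S(t,k)\le\tau W.$$
Then, for some $j\in\{P+1,\dots,W\}$, the pairs $(f,\omega)$ of the in-blocks of level $J+j$ committed between $t$ and $k$ solve $\Gamma^\oplus$ for $E$. □

*Proof.* Give weight $1$ to each valid in-block committed between $t$ and $k$, and weight $h+1$ to each invalid one. For $j\in\mathbb Z$, let $\psi_j$ be the total weight at level $J+j$, and let $\pi_j:=\sum_{i\ge1}\psi_{j+i}Q^{1-i}$. Then
$$\sum_j\psi_j\le S(t,k)\le\tau W,\qquad\sum_j\pi_j\le2(h+1)W.$$
So at most $(1-3\delta)W$ indices have $\psi_j\ge h+1$, and at most $\delta W$ have $\pi_j>2(h+1)/\delta$. Since $W-P\ge(1-\delta)W$, some $j\in\{P+1,\dots,W\}$ has neither property. Level $J+j$ then carries at most $h$ blocks, all valid. Denote their data by $D_i,f_i,f_i'$.

We now compute modulo $Q\mathbb Z^m$. As $j>P$ and $(Q-1)\zeta(E)=M^lE$,
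$$Q^{J+j}(y-c_t)\equiv Q\zeta(E)=M^lE+\zeta(E).$$
In $Q^{J+j}(c_k-c_t)$, the blocks of level below $J+j$ contribute multiples of $Q$. Those of level above $J+j$ contribute a vector of norm at most $\pi_j$. The others contribute $\sum_iD_i\equiv\sum_i(M^lf_i+f_i')$.

The difference of these two quantities is $Q^{J+j}(y-c_k)$, whose norm is at most $1$. Hence $M^l(E-\sum_if_i)$ is within $2+\pi_j+hM^l$ of $Q\mathbb Z^m$. Dividing by $M^l$ shows that $E-\sum_if_i$ is within $\Delta$ of $F\mathbb Z^m$. ∎

A first consequence involves no controller at all.

**Proposition 2.** Let $x^E:=\iota(\zeta(E),1)$, so that $|x^E|_\infty=1$. If a word $w$ satisfies $|A_wx^E|_\infty\le1/Q$, then the in-blocks that it commits at some single level solve $\Gamma^\oplus$ for $E$. □

*Proof.* Let $k$ be the length of $w$, and let $W$ be the integer with $Q^{-W-1}<\varepsilon_k(\zeta(E))\le Q^{-W}$. Lemma 1 gives $-(K+1)\ge\beta S(0,k)-K(W+1)$, that is, $\beta S(0,k)\le KW-1$. Thus $W\ge1$, and $S(0,k)\le\tau W$ by (4). Apply Lemma 2 with $t=J=P=0$. ∎

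Proposition 2 does not yet bound the budget. A small controller could let the state grow for an exponentially long time, solve $E$ by enumeration, and then repeat one block forever. We exclude this by writing an infinite sequence of instances into the digits of the initial state, each chosen to defeat the controller in the configuration that it has reached by then. The proof is in the appendix.

**Proposition 3.** If the system has a controller with budget $B$ for which no closed-loop solution diverges, then $\mathrm{cc}(\Gamma^\oplus)\le\mathrm{poly}(B,N)$. □

## IV. Main results

### A. Assumptions

Our reductions are unconditional. To read them as lower bounds, we use two hypotheses.

**Assumption 1.** No polynomial in $s$ bounds $\mathrm{cc}(R)$ for all total problems $R$ of size $s$. □

This says that non-uniform TFNP is hard in the worst case. It holds if factoring has no polynomial-size circuits. It also holds if there are one-way functions secure against polynomial-size circuits [15].

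**Assumption 2.** For each integer $c\ge2$, there are polynomial-time computable functions $H_\lambda:\{0,1\}^{c\lambda}\to\{0,1\}^\lambda$ and a polynomial $\Pi$ with the following property. No probabilistic polynomial-time algorithm, given $1^\lambda$ and an advice string of length $s_\lambda=\mathrm{poly}(\lambda)$, finds $\Pi(\lambda+s_\lambda)$ distinct strings with the same image under $H_\lambda$ with probability at least $1/2$ for all large $\lambda$. □

This is a form of the keyless multi-collision resistance of Bitansky, Kalai and Paneth [8]: one cannot find many more colliding strings than one could have stored. We use it only in Theorem 2(iii).

### B. Relationship between stabilization and total search

We start by showing that total search is enough to stabilize.

**Lemma 3.** Suppose that every $x$ admits a word $w$ of length between $1$ and $d$ with $|A_wx|\le|x|/4$. Then there is a total problem $R$ of size $\mathrm{poly}(L,d)$ such that (1) has a stationary, exponentially stabilizing controller with budget $\mathrm{cc}(R)+\mathrm{poly}(L,d)$. □

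*Proof.* Let $\Lambda\ge1$ bound the spectral norms of the modes, with $\log\Lambda=O(L)$. Take the least $p$ with $2^p\ge8\sqrt n\Lambda^d$. An instance of $R$ is a vector $\hat x$ of $(p+3)$-bit signed integers, and a solution is a word of length between $1$ and $d$ with $|A_w\hat x|\le|\hat x|/4$. This problem is total and is checked in exact rational arithmetic.

Whenever its memory holds no pending inputs, the controller solves $R$ for the current reading. It then applies the word found. With $x':=2^{-e}x$, we have $|x'-\hat x|\le\sqrt n\le\Lambda^{-d}|\hat x|/8$. Hence $|A_wx'|\le\frac38|\hat x|\le\frac37|x'|$. Each word therefore halves the norm within $d$ steps, with an overshoot of at most $\Lambda^d$. ∎

Under (2), Lemma 3 applies with $d=\lceil16a\rceil$, since one of $|x_1|^2,\dots,|x_d|^2$ along an optimal solution is at most $a|x_0|^2/d$. Solving $R$ by enumeration gives the budget $M^{O(a)}\mathrm{poly}(L)$.

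For the converse, we embed an arbitrary total problem in a sum problem with $h=1$. Let $R$ have size $s$ and instances of $m_0$ bits. Let $m$ divide $m_0$, and read an instance $I$ as $m$ integers of $m_0/m$ bits. For a fixed power of two $F_0>2\Delta$, set
$$F:=2^{m_0/m}F_0,\qquad\Gamma(f,\omega):=R(\lfloor f/F_0\rfloor,\omega),\qquad E(I):=F_0I+\tfrac{F_0}2(1,\dots,1).\tag{10}$$
Then $\Gamma$ is total and has size $O(s)$.

**Lemma 4.** For $h=1$, every solution of $\Gamma^\oplus$ for $E(I)$ is a single pair $(f,\omega)$ with $R(I,\omega)=1$. □

*Proof.* Since $\Delta<F_0/2$, an integer within $\Delta$ of $E(I)_i$ modulo $F$ has its residue strictly between $F_0I_i$ and $F_0(I_i+1)$. So the list is not empty, and $\lfloor f/F_0\rfloor=I$. ∎

**Theorem 1.** From any total problem $R$ of size $s$, one can compute in polynomial time a system (1) with two modes and the following properties.

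(i) Condition (2) holds with $a=\mathrm{poly}(s)$. With the polyhedral norm $\|\cdot\|$ in place of $|\cdot|$, it holds with $a=O(s)$.

(ii) Each instance $I$ determines, in polynomial time, a rational state $x^I\neq0$. From any word $w$ with $|A_wx^I|_\infty\le|x^I|_\infty/256$, a solution for $I$ can be extracted in time polynomial in $s$ and in the length of $w$.

(iii) If some controller with budget $B$ has no diverging closed-loop solution, then $\mathrm{cc}(R)\le\mathrm{poly}(B,s)$. □

*Proof.* Take $M=2$, $h=1$, $\alpha=3/4$, $K=3$ and $\delta=1/13$. Then $\beta\tau=40/13>K$ and $\Delta=55$. Use (10) with $m=m_0$ and $F_0=128$, and take $l=0$ and $r=1$. Thus $Q=256$, and $N=O(s)$ by (5). The interval $[64^{1/N},128^{1/N}]$ has length at least $(\ln2)/N$, so we can find in it a rational $\theta$ with $O(\log N)$ bits. Then (8) holds with $\kappa\in[\frac14,\frac12]$.

The inputs of Proposition 1 give
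$$\sum_k\|x_k\|^2\le Q^{14}\sum_k4^{-k/N}\|x_0\|^2=O(N)\|x_0\|^2.$$
Passing to the Euclidean norm costs a factor $n^2$, which proves (i). Item (ii) follows from Proposition 2 and Lemma 4 with $x^I:=x^{E(I)}$: it suffices to test the string $\omega$ of each committed block. Item (iii) follows from Proposition 3 and Lemma 4. ∎

This answers the first question of Section II.

**Corollary 1.** The following statements are equivalent.

(a) Assumption 1 is false.

(b) Every system satisfying (2) has a stationary, exponentially stabilizing controller with budget $\mathrm{poly}(L,a)$.

(c) Every two-mode system satisfying (2) has a controller with budget $\mathrm{poly}(L,a)$ for which no closed-loop solution diverges. □

*Proof.* Lemma 3 shows that (a) implies (b), which implies (c). Items (i) and (iii) of Theorem 1 show that (c) implies (a). ∎

A finite running cost forces the state to tend to zero. Under Assumption 1, a polynomial budget therefore cannot provide any near-optimality guarantee for all systems satisfying (2), however loose. Corollary 1 also shows that a complexity hypothesis is unavoidable: disproving (b) would prove Assumption 1, and hence that NP has no polynomial-size circuits.

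**Remark 1.** Suppose that some total problems of size $s$ require circuits of size $2^{\Omega(s)}$. For the stage cost $\|x\|^2$, Theorem 1 then gives systems with $L=\mathrm{poly}(a)$ that require a budget $2^{\Omega(a)}$. The budget $2^{O(a\log a)}$ of OPmin is then optimal up to the logarithm in its exponent. □

**Remark 2.** Theorem 1(ii) does not depend on Definition 1. It also covers algorithms that are randomized or that receive the exact rational state. If such an algorithm runs in polynomial time and reduces the maximum norm of every $x^I$ by a factor $256$ in polynomially many steps, it solves $R$ in polynomial time. □

### C. A threshold in the decay rate

The decay rate guaranteed in Theorem 1 tends to $1$ as $s$ grows. We now fix $M$ and $\rho\in(0,1)$. We call $\rho$ *tractable* if every system with $M$ modes that satisfies (3) has a stabilizing controller with budget $\mathrm{poly}(L,\log C)$. The polynomial may depend on $M$ and $\rho$, and the controller need not achieve the rate $\rho$.

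**Theorem 2.** Let $M\ge2$ and $\rho\in(0,1)$.

(i) If $\rho<1/M$, then $\rho$ is tractable. In fact, a periodic input of period $O(\log(Cn))$ is stabilizing.

(ii) If $\rho>M^{-1/2}$, then $\rho$ is tractable if and only if Assumption 1 is false.

(iii) If $\rho>1/M$ and Assumption 2 holds, then $\rho$ is not tractable. □

Item (i) uses a covering argument of the kind found in [16]; see also [17] for comparisons between feedback and open-loop decay rates. The new statements are (ii) and (iii).

*Proof.* (i) Suppose that every product $A_w$ of length $d$ has spectral norm above $1/2$, and let $v_w$ be a unit leading right singular vector of $A_w$. By (3), each $x\in[-1,1]^n$ satisfies $|v_w^\top x|\le2C\rho^d\sqrt n$ for some $w$. Since $v_w$ has an entry of modulus at least $n^{-1/2}$, each of these slabs covers a fraction at most $2Cn\rho^d$ of the cube. Hence $2Cn(M\rho)^d\ge1$. This fails for some $d=O(\log(Cn))$, so some product of that length has norm at most $1/2$. The controller repeats the corresponding word.

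For the other items, we first prove the following claim.

*Claim. Suppose that $\rho>M^{-h/(h+1)}$ is tractable. Then, for a suitable choice of the constants in Section III-B, $\mathrm{cc}(\Gamma^\oplus)\le\mathrm{poly}(s)$ for every total $\Gamma$ of size $s$ with $m=1$.*

Choose $\alpha$ and a fixed rational $\theta$ with $M^{1/(h+1)}<M^\alpha<\theta<M\rho$. Take $r=s$ and $l=s^2$. By (5), $N=(1+o(1))s^2$. Since $F\le2^s$, we get $Q^{1/N}\to M$ as $s\to\infty$. For large $s$, therefore,
$$Q^\alpha\le\theta^N\le\rho^NQ.$$
So (8) holds, and Proposition 1 gives (3) with $C=nQ^{K+4}$. Both $L$ and $\log C$ are $\mathrm{poly}(s)$. Tractability and Proposition 3 now prove the claim.

(ii) If $\rho$ is tractable, the claim with $h=1$ and Lemma 4 with $m=1$ contradict Assumption 1. The converse follows from Lemma 3 with $d=\lceil\log(4C)/\log(1/\rho)\rceil$.

(iii) Suppose that $\rho$ is tractable, and choose $h$ with $\rho>M^{-h/(h+1)}$. Take $H_\lambda$ from Assumption 2 with $c=2h+1$. Identify its domain with $\mathbb Z/F\mathbb Z$, where $F:=2^{c\lambda}$. Let $Z$ be a largest fiber of $H_\lambda$, which has density at least $2^{-\lambda}$.

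We cover the group by translates of $Z$, using the doubling argument of Erdős and Rényi [18]. If a set $Y$ misses a fraction $\upsilon$ of the group, then $Y\cup(Y+t)$ misses a fraction $\upsilon^2$ on average over $t$. Applying this $2\lambda$ times gives $t_1,\dots,t_{2\lambda}$ such that the translates of $Z$ by their subset sums miss a fraction at most
$$(1-2^{-\lambda})^{2^{2\lambda}}\le \exp(-2^\lambda).$$
For large $\lambda$ this is below $1/F$, so nothing is missed.

Let $\Gamma$ accept $(f,\omega)$, with $\omega\in\{0,1\}^{2\lambda}$, when $f-\sum_i\omega_it_i\in Z$. This is a total problem of size $\mathrm{poly}(\lambda)$. By the claim, a circuit of size $\mathrm{poly}(\lambda)$ solves $\Gamma^\oplus$. Take this circuit and the $t_i$ as advice, of length $s_\lambda$.

Run the circuit on independent uniform instances $E$. Each run reveals up to $h$ elements of $Z$. Let $Y$ be the set of elements revealed so far. If a run reveals nothing new, then $E$ is within $\Delta$, modulo $F$, of a sum of at most $h$ terms, each an element of $Y$ plus a subset sum of the $t_i$. The probability of this is at most
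$$\frac{(2\Delta+1)(1+2^{2\lambda}|Y|)^h}{2^{(2h+1)\lambda}}\le(2\Delta+1)(1+|Y|)^h\,2^{-\lambda}.$$
Thus $\Pi(\lambda+s_\lambda)$ runs reveal at least as many distinct elements of $Z$, with probability tending to one. This contradicts Assumption 2. ∎

## V. Example

Let $R$ accept $(I,\omega)$ when $I\le1$, or when $\omega$ lists primes whose product is the $m$-bit integer $I$. This problem is total, and it has size $\mathrm{poly}(m)$ by [19]. Theorem 1 gives explicit matrices $A_0,A_1$ for which $L$ and $a$ are $\mathrm{poly}(m)$.

The state associated with $I$ is $x^I=\iota(y,1)$, where $y_i=192/255$ if bit $i$ of $I$ is one, and $y_i=64/255$ otherwise. For $I=21$ and $m=5$,
$$y=\tfrac1{255}(192,64,192,64,192).$$
The valid in-block with digit $D=(192,64,192,64,192)$ spells out $21=3\cdot7$. Since $256y-D=y$, it maps $x^I$ to $\kappa x^I$, with $\kappa\le1/2$.

Every block that does not contain this factorization increases the norm. An in-block that declares a different integer has $|256y-D|_\infty>63$, and multiplies the maximum norm by more than $15$. An invalid block or an out-block multiplies it by more than $64$.

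Proposition 2 shows that detours do not help: every switching sequence that reduces this norm by a factor $256$ contains the factors. Unless factoring has polynomial-size circuits, any family of controllers with polynomial budget has a diverging closed-loop solution for infinitely many $m$.

## VI. Conclusion

For finite-precision digital controllers, stabilizing all switched linear systems that satisfy (2) with a polynomial budget is equivalent to solving all total search problems with polynomial-size circuits. Under Assumption 1, the superpolynomial budget of optimistic planning therefore cannot be removed by linearity, knowledge of the model or offline computation. Under Assumption 2, the boundary between tractable and intractable decay rates is $1/M$.

These are worst-case results, obtained with structured systems of growing dimension. We have not settled the case $\rho=1/M$, nor whether Assumption 1 alone implies intractability for $1/M<\rho\le M^{-1/2}$.

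## Appendix: Proof of Proposition 3

The *canonical reading* of $\tilde x\neq0$ uses the exponent $e$ with $2^p\le|2^{-e}\tilde x|_\infty<2^{p+1}$ and rounds $2^{-e}\tilde x$ to the nearest integer vector, with ties rounded up. It is also a reading of every $x$ such that
$$|x-\tilde x|_\infty\le2^{-p-2}|\tilde x|_\infty,\tag{11}$$
because the rounding and the perturbation each contribute an error of at most $1/2$.

Fix a controller with budget $B$ and precision $p$, and set
$$P:=p+5,\qquad W:=P/\delta,\qquad T:=(h+1)WN.$$
We construct either a small circuit for $\Gamma^\oplus$ or a diverging closed-loop solution.

*Step 1: stages.* At the start of stage $i\ge0$, we have a time $t_i$, a point $y_i\in\mathbb R^m$, and readings for all times $k<t_i$. These readings determine the inputs before $t_i$ and the memory $\mu_{t_i}$. We maintain
$$q_{t_i}=0,\qquad\varepsilon_{t_i}(y_i)\le Q^{-iW},\tag{12}$$
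which holds for $t_0=0$ and $y_0=0$.

Write $t:=t_i$ and $J:=iW$, and define
$$\eta:=\lfloor Q^{J+P}(y_i-c_t)\rfloor,\qquad j^*:=j_t-J.$$
By (12), $|\eta|_\infty\le Q^P$ and $j^*\ge0$. For each $E\in\mathcal F$, set $y^E:=c_t+Q^{-J-P}(\eta+\zeta(E))$. Then
$$|y^E-y_i|_\infty\le Q^{-iW-P},\tag{13}$$
and, under the inputs already fixed,
$$x_t(y^E)=g_tQ^{-J}\,\iota\big(Q^{-P}(\eta+\zeta(E)),\ Q^{-j^*}\big).$$
Round the scalar factor to $p+5$ significant bits. That is, choose integers $e^*$ and $0<\hat g<2^{p+5}$ such that $\hat g2^{e^*}=(1+\vartheta)g_tQ^{-J}$ with $|\vartheta|\le2^{-p-4}$.

*Trial $E$* continues the run of the controller from time $t$. At each time $k\ge t$, it supplies the canonical reading of
$$\tilde x_k:=(1+\vartheta)\,x_k(y^E),$$
which is nonzero by Lemma 1(i). The trial *ends* at the first $k\ge t$ with $\varepsilon_k(y^E)\le Q^{-J-W}$, if there is one. It is *fast* if it ends with $S(t,k)\le\tau W$. A fast trial lasts at most $T$ steps, and Lemma 2 applies to it.

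*Step 2: a stage in which every trial is fast gives a circuit.* In such a stage, $j^*\le W+KT$. Otherwise, all in-blocks committed in the first $T$ steps of any trial would have level above $J+W$. Lemma 2 would then show that the empty list solves $\Gamma^\oplus$ for $E=(F/2,\dots,F/2)$, which contradicts $F>2\Delta$.

The data $\mu_t$, $\eta$, $Q^{-j^*}$ and $\hat g$ therefore have $\mathrm{poly}(B,N)$ bits, however large $t$ is. They do not depend on $E$, and we hard-wire them into a circuit. On input $E$, this circuit forms the rational vector $2^{-e^*}\tilde x_t$ and simulates $T$ steps of trial $E$ in exact arithmetic.

All the vectors $2^{-e^*}\tilde x_k$ that occur are nonzero and have $\mathrm{poly}(B,N)$ bits. Hence the exponents of the readings lie in a fixed interval around $e^*$ of length $\mathrm{poly}(B,N)$. The simulation thus needs only polynomially many of the circuits $\mathcal C_{k,e}$, and it selects among them using $e-e^*$.

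Finally, for each $k\in\{t,\dots,t+T\}$ and $j\in\{P+1,\dots,W\}$, the circuit tests whether the in-blocks of level $J+j$ committed between $t$ and $k$ solve $\Gamma^\oplus$ for $E$. Levels relative to $J$ are computed from $j^*$. By Lemma 2 some test succeeds, and the circuit outputs that list. Thus $\mathrm{cc}(\Gamma^\oplus)\le\mathrm{poly}(B,N)$.

*Step 3: otherwise, the trials combine into one closed-loop solution.* Suppose that each stage we reach has a trial $E$ that is not fast. Set $y_{i+1}:=y^E$, let $t_{i+1}$ be the end time of this trial, and retain its readings for $t_i\le k<t_{i+1}$. If the trial never ends, set $t_{i+1}=\infty$ and stop. If it ends, then
$$S(t_i,t_{i+1})>\tau W.\tag{14}$$
In particular $t_{i+1}>t_i$. Since $\varepsilon_k$ changes only at commits, $q_{t_{i+1}}=0$, and (12) holds for $i+1$.

This defines readings and inputs at all times. Let $y^*$ be the last of the points $y_i$ if there are finitely many, and their limit otherwise; the limit exists by (13). For $t_i\le k<t_{i+1}$, the definition of $t_{i+1}$ and (13) give
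$$\varepsilon_k(y_{i+1})>Q^{-(i+1)W},\qquad|y^*-y_{i+1}|_\infty\le2Q^{-P}Q^{-(i+1)W}.\tag{15}$$
By Lemma 1(i) and $2Q^{-P}\le2^{-p-4}$,
$$|x_k(y^*)-x_k(y_{i+1})|_\infty\le2^{-p-4}|x_k(y_{i+1})|_\infty.\tag{16}$$
Since $|\vartheta|\le2^{-p-4}$, it follows that
$$|x_k(y^*)-\tilde x_k|_\infty\le2^{-p-3}|x_k(y_{i+1})|_\infty\le2^{-p-2}|\tilde x_k|_\infty.$$
By (11), each retained reading is a reading of $x_k(y^*)$. Hence $x_k(y^*)$ is a closed-loop solution.

*Step 4: this solution diverges.* For $t_i\le k<t_{i+1}$, Lemma 1, (14) and (15) give
$$(K+1)\log_Q|x_k(y_{i+1})|_\infty\ \ge\ (\beta\tau-K)Wi+\frac{\beta(k-t_i)}N-KW.$$
As $k\to\infty$, either $i\to\infty$, or $i$ is eventually constant and $k-t_i\to\infty$. By (4), the right-hand side tends to infinity in both cases. Then (16) shows that $|x_k(y^*)|\to\infty$.

If no closed-loop solution diverges, some stage must therefore be as in Step 2, which proves the proposition. ∎
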